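# The optimal dependence on the inner dimension of unbiased gradient estimators for conditional stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of gradient estimation in conditional stochastic optimization depends on the dimension $k$ of the inner expectation and the dimension $d$ of the decision variable. Following Goda and Kitade, we assume that the outer function has a Lipschitz gradient and a Hessian that is Hölder continuous in the Frobenius norm. We normalize the covariance and fourth moments of the inner noise, the inner Jacobian, and the second moment of the non-nested gradient. If the outer function is accessed only through evaluations, then for large $k$ and small $\varepsilon$ the cost of reaching root mean squared error $\varepsilon$ is of exact order $(k^{2/3}+\min(d,k))\varepsilon^{-2}$. An unbiased multilevel Monte Carlo estimator attains this order, and the lower bound covers all adaptive algorithms, biased or not. For noise with conditionally independent coordinates, $k^{2/3}$ is replaced by $k^{1/2}$, and the lower bound holds even for a known outer function. The same orders hold for strongly convex optimization when $d\le k/2$.

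**AMS subject classifications:** 65C05, 65Y20, 90C15

## 1 Introduction

A conditional stochastic optimization (CSO) problem has the form

$$\min_{x\in\mathcal X}F(x),\qquad F(x)=\mathbb E_\xi\Big[f_\xi\big(\mathbb E_{\eta\mid\xi}[g_\eta(x,\xi)]\big)\Big],$$

with $\mathcal X\subset\mathbb R^d$, $g_\eta(\cdot,\xi):\mathbb R^d\to\mathbb R^k$ and $f_\xi:\mathbb R^k\to\mathbb R$. Goda and Kitade [7] proved that a randomized multilevel Monte Carlo (MLMC) estimator of $\nabla F$ is unbiased and has finite variance and finite expected cost. Their main hypothesis is

$$\|\nabla^2f_\xi(y)-\nabla^2f_\xi(y')\|_F\le\lambda|y-y'|^\rho,\qquad 0<\rho\le1, \tag{1}$$

where $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. The constant in their variance bound contains the factor $k^{2+\rho}$. We ask how far the dependence on $k$ can be improved. The question is natural because familiar losses satisfy (1) uniformly in $k$.

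**Example 1.** Let $f(y)=\log\sum_ie^{y_i}$ and $p=\nabla f(y)$. Then

$$\partial_v\nabla^2f=\sum_ip_i(v_i-p\cdot v)(e_i-p)(e_i-p)^\top$$

has Frobenius norm at most $2|v|$, so (1) holds with $\rho=1$ and $\lambda=2$. For a separable loss $f(y)=\sum_i\phi(y_i)$, it holds with $\rho=1$ and $\lambda=\sup|\phi'''|$.

If the inner noise has identity covariance, an average of $n$ inner samples has squared error $k/n$. Taylor's theorem then bounds the second moment of the MLMC correction by a multiple of $(k/n)^{1+\rho}$, which leads to a cost of order $k$. This is also the number of samples needed to locate the inner mean, so one might expect it to be optimal.

MLMC is due to Heinrich and Giles, see [5], its randomization to McLeish [11] and Rhee and Glynn [15], and the antithetic coupling to [4, 6]. Unbiased estimators of functions of a mean are studied in [2]. For CSO and its multistage extension, the dependence on the accuracy is analyzed in [8, 16]. Szpruch and Tse [17] give dimension-independent antithetic bounds for functionals with several bounded derivatives with respect to the measure. Lower bounds for nested expectations with a scalar inner variable appear in [13].

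The closest results on dimension come from functional estimation in Gaussian models [9, 10, 12]. Koltchinskii and Zhilova [10] show that, for Hölder classes of order $s$ defined by operator norms, the minimax squared error is of order $\min\{1,\max(n^{-1},(k/n)^s)\}$. There, order $k$ samples are indeed necessary. Hilbert–Schmidt bounds on derivatives were used in [9], but with the Hölder modulus measured in the operator norm. We know of no earlier sublinear upper bound, or matching lower bound, under (1).

This paper shows that, for the normalized class of Section 2.1, the optimal product of variance and expected cost has order $k^{2/3}+\min(d,k)$ when $f_\xi$ is accessed through evaluations. Thus, for $d=o(k)$, the gradient can be debiased with far fewer samples than are needed to locate the inner mean. The upper bound rests on a dimension-free inequality for second differences of a gradient. The lower bound comes from noise supported on a randomly rotated simplex. The exponent $2/3$ is a non-Gaussian effect: for independent coordinates the exact exponent is $1/2$.

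## 2 MLMC gradient estimation

### 2.1 Problem class

Let $\mathcal X$ be the closed unit ball. Write $g=g_\eta(x,\xi)$, $\mu=\mathbb E[g\mid\xi]$ and $\Sigma=\operatorname{Cov}(g\mid\xi)$, and let $\nabla g$ be the $k\times d$ Jacobian. As in [7], we assume that differentiation and expectation commute, so that

$$\nabla F(x)=\mathbb E\big[\nabla g^\top\nabla f_\xi(\mu)\big].$$

Let $\mathcal C=\mathcal C(d,k,\rho)$ be the class of problems satisfying the following conditions for every $x\in\mathcal X$.

* **(A1)** Each $f_\xi$ is twice differentiable on $\mathbb R^k$, satisfies $\|\nabla^2f_\xi\|_{\rm op}\le1$, and satisfies (1) with $\lambda=1$.
* **(A2)** $\Sigma\preceq I$ almost surely, and $\mathbb E\|g-\mu\|_4^4\le3k$, where $\|\cdot\|_4$ is the $\ell_4$ norm.
* **(A3)** $\|\nabla g\|_{\rm op}\le1$ almost surely, and $\mathbb E|\nabla g^\top\nabla f_\xi(\mu)|^2\le1$.

Condition (A1) is the smoothness assumption of [7] with unit constants. Conditions (A2) and (A3) replace the finiteness of moments assumed there by bounds that fix the scale. Standard Gaussian noise satisfies (A2), and the last quantity in (A3) is the second moment of the estimator one would use if $\mu$ were known.

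Let $\mathcal C^{\rm ind}\subset\mathcal C$ consist of the problems in which the coordinates of $g$ are independent given $\xi$. Put

$$\kappa=k^{2/3}+\min(d,k),\qquad \kappa^{\rm ind}=k^{1/2}+\min(d,k).$$

### 2.2 MLMC estimator

Fix $n_0\in\mathbb N$ and let $n_\ell=2^\ell n_0$. Given $\xi$, let $\bar g_\ell$ be the average of $n_\ell$ conditionally independent copies of $g$. For $\ell\ge1$, let $\bar g_\ell^{(a)}$ and $\bar g_\ell^{(b)}$ be the averages of the two halves of that sample. Define

$$\Delta_0=\nabla f_\xi(\bar g_0),\qquad \Delta_\ell=\nabla f_\xi(\bar g_\ell)-\tfrac12\nabla f_\xi(\bar g_\ell^{(a)})-\tfrac12\nabla f_\xi(\bar g_\ell^{(b)}).$$

Draw a level $\ell\ge0$ independently, with probability $\omega_\ell\propto2^{-(1+\rho/2)\ell}$. Draw one further inner sample $\eta_0$, and return

$$Z=\nabla g_{\eta_0}(x,\xi)^\top\Delta_\ell/\omega_\ell. \tag{2}$$

This is the single term estimator of [7] with two changes. The coarsest level uses $n_0$ samples. The Jacobian is sampled independently, as is done for the squared loss in [7, Section 3]. The estimator needs one Jacobian and at most three evaluations of $\nabla f_\xi$.

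### 2.3 Theoretical analysis

Our first theorem bounds the antithetic difference without any explicit factor of the dimension.

**Theorem 1.** *Let $f:\mathbb R^k\to\mathbb R$ satisfy (1). Let $n$ be even, and let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$, covariance $\Sigma$ and $m_4=\mathbb E|X_1-\mu|^4<\infty$. Put*

$$\Delta=\nabla f(\bar X)-\tfrac12\nabla f(\bar X^{(a)})-\tfrac12\nabla f(\bar X^{(b)}),$$

*where the bars denote the full average and the two half averages. Then*

$$\mathbb E|\Delta|^2\le144\lambda^2\left(\frac{\|\Sigma\|_F^2}{n^2}+\frac{8m_4}{n^3}\right)^{(1+\rho)/2}.$$

*If $X_1$ has independent coordinates, the expression in parentheses can be replaced by $3\mathbb E\|X_1-\mu\|_4^4/n^2$.*

The proof is in Appendix A. Under (A2), the two terms have expectations of order at most $k/n^2$ and $k^2/n^3$. They become bounded at $n=k^{1/2}$ and $n=k^{2/3}$, respectively, which dictates the choice of $n_0$.

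**Theorem 2.** *For a problem in $\mathcal C$, take $n_0=\lceil\kappa\rceil$. Then the estimator (2) is unbiased, satisfies $\mathbb E|Z|^2\le C_\rho$, and uses at most $C_\rho\kappa$ inner samples in expectation. The constant $C_\rho$ depends only on $\rho$. On $\mathcal C^{\rm ind}$ the same holds with $\kappa^{\rm ind}$ in place of $\kappa$.*

The proof is in Appendix B.

**Corollary 1.** *Let $0<\varepsilon\le1$. On $\mathcal C$, an expected number $O_\rho(\kappa\varepsilon^{-2})$ of inner samples and evaluations of $\nabla f_\xi$ suffices to estimate $\nabla F(x)$ with mean squared error at most $\varepsilon^2$. If $F$ is $\frac12$-strongly convex with minimizer $x^*$, the same number suffices to find $\hat x$ with $\mathbb E|\hat x-x^*|^2\le\varepsilon^2$. On $\mathcal C^{\rm ind}$, replace $\kappa$ by $\kappa^{\rm ind}$.*

For the first assertion, average independent copies of $Z$. For the second, use [14, Lemma 1]: for an $\alpha$-strongly convex objective and unbiased gradients with second moment at most $G^2$, projected stochastic gradient descent with steps $1/(\alpha t)$ satisfies $\mathbb E|x_T-x^*|^2\le4G^2/(\alpha^2T)$.

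## 3 Lower bounds

### 3.1 Computational model

Let $\xi_1,\xi_2,\dots$ be i.i.d. outer samples, which the algorithm does not observe directly. At each step the algorithm chooses an index $j$ and one of two operations.

* An *inner sample* draws a fresh $\eta$ given $\xi_j$ and returns the whole function $x\mapsto g_\eta(x,\xi_j)$.
* An *evaluation* returns $f_{\xi_j}$ and all its existing derivatives at a chosen point of $\mathbb R^k$.

These choices, and the decision to stop, may be randomized and may depend on all previous answers. The algorithm must stop almost surely. We write $N$ and $Q$ for the numbers of inner samples and evaluations; arithmetic is not counted. The model includes the nested Monte Carlo and MLMC estimators of [7], as well as (2).

### 3.2 Theoretical analysis

The following theorem is our main result.

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ such that the following holds for $k\ge k_0$, $d\ge1$, $0<\rho\le1$ and $0<\varepsilon\le c$.*

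*(i) If an algorithm estimates $\nabla F(0)$ with mean squared error at most $\varepsilon^2$ throughout $\mathcal C$, then on some problem in $\mathcal C$,*

$$\mathbb E[N]+e^{-ck^{1/3}}\,\mathbb E[Q]\ge c\,\kappa\,\varepsilon^{-2}.$$

*(ii) If it does so throughout $\mathcal C^{\rm ind}$, then $\mathbb E[N]\ge c\,\kappa^{\rm ind}\varepsilon^{-2}$ on some problem in $\mathcal C^{\rm ind}$. This remains true when the inner noise is Gaussian and the outer function is independent of $\xi$ and known to the algorithm.*

*If $d\le k/2$, both bounds also hold for algorithms that achieve $\mathbb E|\hat x-x^*|^2\le\varepsilon^2$ on all problems in the respective class for which $F$ is $\frac12$-strongly convex.*

The proof is in Appendix C. In all the hard problems, $f_\xi$ is infinitely differentiable and strongly convex, and $g$ is affine in $x$. Part (i) shows that even $\exp(o(k^{1/3}))$ free evaluations per inner sample would not improve the order.

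The idea behind (i) is that a smooth bump supported on the $\ell_4$ unit ball satisfies (1) uniformly in $k$. For noise on the vertices of a regular simplex of radius about $\sqrt k$, the sample mean enters this ball only after order $k^{2/3}$ samples. We hide the simplex by a random rotation, a device familiar from oracle lower bounds [18], and show that no algorithm finds the ball sooner. Part (ii) adapts the packing constructions of [10, 12] to $\ell_4$ balls.

**Corollary 2.** *Let $k\ge k_0$. Among estimators in the above model that are unbiased throughout $\mathcal C$, the smallest value of*

$$\Big(\sup_{\mathcal C}\mathbb E|Z-\nabla F(0)|^2\Big)\Big(\sup_{\mathcal C}\mathbb E[N+Q]\Big)$$

*is of order $k^{2/3}+\min(d,k)$, up to factors depending only on $\rho$. For $\mathcal C^{\rm ind}$ it is of order $k^{1/2}+\min(d,k)$.*

Indeed, call the two factors $V$ and $W$. Averaging at most $V\varepsilon^{-2}+1$ copies gives accuracy $\varepsilon$. Hence $(V\varepsilon^{-2}+1)W\ge c\kappa\varepsilon^{-2}$, and letting $\varepsilon\to0$ gives $VW\ge c\kappa$. Theorem 2 gives the reverse inequality. The argument for $\mathcal C^{\rm ind}$ is the same.

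**Remark 1.** The Frobenius norm in (1) is essential. Under the operator norm, the argument of Appendix C.3 applies with $|y|^2$ in place of $\|y\|_4^4$, with $a=3D^{-1/2}$ and $n_*=\lfloor D/360\rfloor$. It gives a lower bound of order $k\varepsilon^{-2}$, in agreement with [10].

## 4 Concluding remarks

For the normalized class $\mathcal C$, we have found the exact dimension dependence of gradient estimation with evaluation access to the outer function. An unbiased MLMC estimator attains it, so neither bias nor adaptivity improves the order. Two questions remain open.

* The $k^{2/3}$ lower bound uses the fact that $f_\xi$ is accessed through evaluations. For a completely known outer function, general noise and fixed $d$, our results only place the exponent between $1/2$ and $2/3$.
* It would be interesting to find the exponents for the other Schatten norms in (1).

## Appendix A. Proof of Theorem 1

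By scaling, assume $\lambda=1$. Fix $z_1,\dots,z_J\in\mathbb R^k$ and put

$$\Gamma=\sum_iz_iz_i^\top,\qquad S=\|\Gamma\|_F,\qquad \alpha=S^{(1+\rho)/2}.$$

We may assume $S>0$. The first lemma exploits the fact that $\nabla f$ is a gradient, so that its components can be approximated by difference quotients of $f$.

**Lemma 1.** *Let $W_1,\dots,W_J$ be i.i.d., either standard normal or uniform on $[-a,a]$ with $a\le2$. Put $Y=\sum_iW_iz_i$. Then $|\mathbb E\nabla f(y+Y)-\nabla f(y)|\le2\alpha$ for every $y$.*

*Proof.* Integration by parts gives $\mathbb E[W_i\phi(W_i)]=\mathbb E[\tau(W_i)\phi'(W_i)]$. Here $\tau=1$ in the normal case and $\tau(w)=(a^2-w^2)/2$ in the uniform case, so $0\le\tau\le2$. For $u\in C^2$ with bounded Hessian, it follows that

$$\frac{d}{dt}\mathbb Eu(y+tY)=t\,\mathbb E\Big\langle\nabla^2u(y+tY),\sum_i\tau(W_i)z_iz_i^\top\Big\rangle.$$

The last matrix has squared Frobenius norm $\sum_{i,j}\tau(W_i)\tau(W_j)(z_i\cdot z_j)^2\le4S^2$. Integrating over $t\in[0,1]$ gives

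$$|\mathbb Eu(y+Y)-u(y)|\le S\sup\|\nabla^2u\|_F. \tag{3}$$

For a unit vector $v$ and $\delta>0$, take

$$u(y)=\frac{f(y+\delta v)-f(y-\delta v)}{2\delta}=\frac1{2\delta}\int_{-\delta}^{\delta}\partial_vf(y+tv)\,dt.$$

By (1), the first expression gives $\|\nabla^2u\|_F\le\delta^{\rho-1}$. Taylor expansion in the second gives $|u-\partial_vf|\le\delta^{1+\rho}/2$, because the linear term integrates to zero. Thus (3) yields

$$|\mathbb E\partial_vf(y+Y)-\partial_vf(y)|\le\delta^{1+\rho}+S\delta^{\rho-1}.$$

Choose $\delta=\sqrt S$ and take the supremum over $v$. ∎

Let $\tilde f$ be the convolution of $f$ with $\mathcal N(0,\Gamma)$. It satisfies (1) and is smooth along the range of $\Gamma$. By Lemma 1,

$$\sup_y|\nabla\tilde f(y)-\nabla f(y)|\le2\alpha. \tag{4}$$

**Lemma 2.** *For every $y$, we have $\sum_{i,j}|\partial_{z_i}\partial_{z_j}\nabla\tilde f(y)|^2\le4\alpha^2$.*

*Proof.* Write $\Gamma=\sum_aw_aw_a^\top$ with orthogonal vectors $w_a$, where $\gamma_a=|w_a|^2$ are the positive eigenvalues in decreasing order. Set $\gamma_a=0$ beyond the rank. The sum in the lemma depends on the $z_i$ only through $\Gamma$. It therefore equals $\sum_{a,b}|T_{ab}|^2$, where Gaussian integration by parts gives

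$$T_{ab}=\partial_{w_a}\partial_{w_b}\nabla\tilde f(y)=\mathbb E[G_bA]\,w_a,\qquad A=\nabla^2f\Big(y+\sum_cG_cw_c\Big),$$

with independent standard normals $G_c$. Since $T_{ab}=T_{ba}$,

$$\sum_{a,b}|T_{ab}|^2\le2\sum_b\sum_{a\ge b}|T_{ab}|^2\le2\sum_b\gamma_b\|\mathbb E[G_bA]\|_F^2.$$

Let $B_j=\{b:2^j\le b<2^{j+1}\}$. Define $A_j$ as $A$ with the terms $c\in B_j$ deleted, so that $A_j$ is independent of $(G_b)_{b\in B_j}$. Bessel's inequality, (1) and Jensen's inequality give

$$\sum_{b\in B_j}\|\mathbb E[G_bA]\|_F^2\le\mathbb E\|A-A_j\|_F^2\le\Big(\sum_{b\in B_j}\gamma_b\Big)^\rho\le(2^j\gamma_{2^j})^\rho.$$

By monotonicity of the eigenvalues, $\sum_{j\ge0}2^j\gamma_{2^j}^2\le2S^2$. Hölder's inequality now gives

$$\sum_{a,b}|T_{ab}|^2\le2\sum_{j\ge0}\big(2^j\gamma_{2^j}^2\big)^{\frac{1+\rho}2}\big(2^{-j}\big)^{\frac{1-\rho}2}\le2(2S^2)^{\frac{1+\rho}2}2^{\frac{1-\rho}2}=4\alpha^2.\qquad∎$$

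The next proof applies the Poincaré inequality twice, as in the theory of second order concentration [3].

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_J$ be independent uniform signs and let $Y=\sum_i\sigma_iz_i$. For every $y$,*

$$\big\|\tfrac12\nabla f(y+Y)+\tfrac12\nabla f(y-Y)-\nabla f(y)\big\|_{L^2}\le12\alpha.$$

*Proof.* For $t\in\mathbb R^J$ put

$$h(t)=\tfrac12\nabla\tilde f\Big(y+\sum_it_iz_i\Big)+\tfrac12\nabla\tilde f\Big(y-\sum_it_iz_i\Big).$$

Let $V$ be the sum of $\sigma$ and an independent uniform vector in $[-1,1]^J$. Then $V$ is uniform on $[-2,2]^J$, and this distribution has Poincaré constant $16/\pi^2$.

Since $h$ is even, each $\partial_ih(V)$ has mean zero. Apply the Poincaré inequality to $h$ and then to each $\partial_ih$. With Lemma 2 this gives

$$\mathbb E|h(V)-\mathbb Eh(V)|^2\le\Big(\frac{16}{\pi^2}\Big)^2\sum_{i,j}\mathbb E|\partial_i\partial_jh(V)|^2\le(4\alpha)^2.$$

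Lemma 1, applied to $\tilde f$, gives

$$|\mathbb Eh(V)-h(0)|\le2\alpha,\qquad|\mathbb E[h(V)\mid\sigma]-h(\sigma)|\le2\alpha.$$

Conditional expectation is a contraction in $L^2$, so $\|h(\sigma)-h(0)\|_{L^2}\le8\alpha$. By (4), replacing $\tilde f$ with $f$ adds at most $4\alpha$. ∎

*Proof of Theorem 1.* Put $z_i=(X_i-X_{i+n/2})/n$ for $i\le n/2$. The two half averages are $\bar X\pm\sum_iz_i$. Exchanging $X_i$ and $X_{i+n/2}$ preserves the law of the sample, fixes $\bar X$, and changes the sign of $z_i$. We may therefore insert independent signs and apply Lemma 3 conditionally on the sample. With Jensen's inequality,

$$\mathbb E|\Delta|^2\le144\,\mathbb E[S^{1+\rho}]\le144\,(\mathbb E[S^2])^{(1+\rho)/2}. \tag{5}$$

We have $\mathbb E[z_iz_i^\top]=2\Sigma/n^2$ and $\mathbb E|z_i|^4\le16m_4/n^4$. Hence

$$\mathbb E[S^2]=\sum_{i\ne j}\mathbb E(z_i\cdot z_j)^2+\sum_i\mathbb E|z_i|^4\le\frac{\|\Sigma\|_F^2}{n^2}+\frac{8m_4}{n^3}.$$

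For independent coordinates, exchange the two halves of the sample separately in each coordinate. This gives (5) with $z_j=(\bar X^{(a)}-\bar X)_je_j$ for $j\le k$, and so with $S^2=\|\bar X^{(a)}-\bar X\|_4^4$. For independent centered vectors $Y_i$, expanding the fourth power shows that

$$\mathbb E\Big|\frac1n\sum_{i=1}^nY_i\Big|^4\le\frac3{n^2}\max_i\mathbb E|Y_i|^4. \tag{6}$$

Applying (6) in each coordinate gives $\mathbb E[S^2]\le3\mathbb E\|X_1-\mu\|_4^4/n^2$. ∎

## Appendix B. Proof of Theorem 2

By (A2), we have $\|\Sigma\|_F^2\le k$ and $\mathbb E|g-\mu|^4\le3k^2$. Apply Theorem 1 given $\xi$, and then Jensen's inequality. For $\ell\ge1$ and $n_0\ge k^{2/3}$,

$$\mathbb E|\Delta_\ell|^2\le144\Big(\frac{k}{n_\ell^2}+\frac{24k^2}{n_\ell^3}\Big)^{(1+\rho)/2}\le60^2\,2^{-(1+\rho)\ell}. \tag{7}$$

On $\mathcal C^{\rm ind}$ the expression in parentheses is replaced by $9k/n_\ell^2$, so the final bound holds as soon as $n_0\ge k^{1/2}$.

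The coarsest level needs a separate argument, since $\bar g_0$ may be far from $\mu$. Put

$$R_\ell=\nabla f_\xi(\bar g_\ell)-\nabla f_\xi(\mu)-\nabla^2f_\xi(\mu)(\bar g_\ell-\mu),\qquad r_\ell=\|R_\ell\|_{L^2}.$$

By (1) and (6), $r_\ell^2\le(3k/n_\ell)^{1+\rho}$. Hence $2^{\ell/2}r_\ell\to0$ for fixed $k$.

The variable $R_{\ell+1}-\Delta_{\ell+1}$ is the average of two copies of $R_\ell$ that are independent given $\xi$. Their expected inner product is $\mathbb E|\mathbb E[R_\ell\mid\xi]|^2\ge0$. Therefore

$$r_\ell/\sqrt2\le r_{\ell+1}+\|\Delta_{\ell+1}\|_{L^2}.$$

Iterating this inequality and using (7), we obtain

$$r_0\le\sum_{\ell\ge1}2^{\ell/2}\|\Delta_\ell\|_{L^2}\le60\sum_{\ell\ge1}2^{-\rho\ell/2}.$$

For the linear term, conditional independence of $\eta_0$ and $\bar g_0$, together with (A1)–(A3), gives

$$\mathbb E\big|\nabla g_{\eta_0}^\top\nabla^2f_\xi(\mu)(\bar g_0-\mu)\big|^2\le\frac{\mathbb E\|\nabla g\|_F^2}{n_0}\le\frac{\min(d,k)}{n_0}\le1.$$

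By (A3), it follows that $\|\nabla g_{\eta_0}^\top\Delta_0\|_{L^2}\le2+r_0$. Consequently,

$$\mathbb E|Z|^2\le\frac{(2+r_0)^2}{\omega_0}+60^2\sum_{\ell\ge1}\frac{2^{-(1+\rho)\ell}}{\omega_\ell}\le C_\rho.$$

The expected number of inner samples is $1+n_0\sum_\ell\omega_\ell2^\ell\le C_\rho n_0$. Finally, the expectations telescope, and

$$\mathbb E[Z]=\lim_{\ell\to\infty}\mathbb E\big[\nabla g_{\eta_0}^\top\nabla f_\xi(\bar g_\ell)\big]=\nabla F(x),$$

because $\nabla f_\xi$ is 1-Lipschitz and $\mathbb E|\bar g_\ell-\mu|^2\le k/n_\ell$. ∎

## Appendix C. Proof of Theorem 3

Let $r=\min(d,\lfloor k/2\rfloor)$ and $D=k-r\ge k/2$. Let $Px$ denote the first $r$ coordinates of $x$, and write points of $\mathbb R^k$ as $(t,y)\in\mathbb R^r\times\mathbb R^D$. For the optimization statement we have $r=d$. Throughout, $k$ is larger than a suitable absolute constant.

### C.1 A bump function and a testing lemma

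Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(t)=t$ on $[-1,1]$. Fix $\Phi\in C^\infty(\mathbb R)$ with $\Phi(0)=1$ and $\Phi=0$ on $[1,\infty)$. Put

$$b(t,y)=\chi(t_1)\,\Phi(q(y)),\qquad q(y)=\|y\|_4^4.$$

On the set $\{q\le1\}$ we have

$$|\nabla q|=4\Big(\sum_iy_i^6\Big)^{1/2}\le4,\qquad\|\nabla^2q\|_F=12\sqrt q\le12,\qquad\|\partial_v\nabla^2q\|_F\le24|v|.$$

The chain and product rules give $\|\nabla^2b\|_F\le C$ and $\|\partial_v\nabla^2b\|_F\le C|v|$ everywhere, for an absolute constant $C\ge1$. Let $c_0=1/(4C)$.

Suppose $B$ is a sum of copies of $\pm b$, translated and rotated in $y$, with disjoint supports. Then

$$f(t,y)=\tfrac14(|t|^2+|y|^2)+c_0B(t,y) \tag{8}$$

is strongly convex and satisfies (A1) for every $\rho$, since $\min(1,u)\le u^\rho$ for $u\ge0$.

In the next two constructions, $\xi$ contains a sign $s$ with mean $\theta=\pm3\varepsilon/c_0$. We assume $\varepsilon\le c_0/6$, so that $|\theta|\le1/2$. The first block of $g$ is $Px$, and the mean of its second block is the center of a bump of sign $s$. Thus (A3) holds, and on $\mathcal X$,

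$$F(x)=\tfrac14|Px|^2+c_0\theta x_1+\text{const}.$$

In particular, $\nabla F(0)=\pm3\varepsilon e_1$. If $r=d$, then $F$ is $\frac12$-strongly convex and $x^*=\mp6\varepsilon e_1$.

**Lemma 4.** *Suppose an algorithm has the required accuracy for both values of $\theta$. Suppose it can be simulated by a procedure whose only input depending on $\theta$ is a sequence of i.i.d. signs with mean $\theta$. If the procedure reads $H$ signs, then $\mathbb E[H]\ge c_0^2/(27\varepsilon^2)$ for $\theta>0$.*

*Proof.* By Markov's inequality, the first coordinate of the output identifies the sign of $\theta$ with error probability at most $1/9$. By Pinsker's inequality, the Kullback–Leibler divergence between the two output laws is at least $2(7/9)^2>1$. By data processing and Wald's identity, it is at most

$$\mathbb E[H]\,\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2\,\mathbb E[H].\qquad∎$$

### C.2 The term $k^{2/3}$

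Put $K=D-1$. Let $\xi=(s,U)$, where $U$ is a Haar distributed orthogonal matrix, independent of $s$, with columns $u_0,\dots,u_K$. Let $\eta$ be uniform on $\{1,\dots,K\}$, and set

$$g_\eta(x,\xi)=\big(Px,\sqrt K(u_0+u_\eta)\big).$$

The conditional mean of the second block is

$$\nu=\sqrt Ku_0+K^{-1/2}\sum_{i=1}^Ku_i,\qquad|\nu|=\sqrt D.$$

Define $f_\xi$ by (8) with $B(t,y)=s\,b(t,U^\top(y-\nu))$.

The conditional covariance of the second block is at most $\sum_{i\ge1}u_iu_i^\top\preceq I$. Unconditionally, the noise is uniform on the sphere of radius $\sqrt{K-1}$ in $\mathbb R^D$. Hence

$$\mathbb E\|g-\mu\|_4^4=\frac{3(K-1)^2}{D+2}\le3k,$$

and the problem belongs to $\mathcal C$.

Call $y$ a *hit* if $\|U^\top(y-\nu)\|_4<1$. An evaluation that is not a hit returns only the known quadratic part of (8). Set

$$n_*=\lfloor(K/16)^{2/3}\rfloor-1,\qquad p=\exp(-K^{1/3}/11).$$

**Lemma 5.** *Let $I\subset\{1,\dots,K\}$ with $|I|\le n_*$. Given $(u_0+u_i)_{i\in I}$, any fixed $y$ is a hit with conditional probability at most $p$.*

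*Proof.* The vector $w=\sum_{i\in I}u_i-u_0$ is orthogonal to all the conditioning vectors. By invariance of Haar measure, it is conditionally uniform on the sphere of radius $\sqrt{|I|+1}$ in their orthogonal complement. That complement has dimension $D-|I|\ge D/2$. Moreover,

$$\nu\cdot w=|I|/\sqrt K-\sqrt K\le-\tfrac34\sqrt K.$$

If $y$ is a hit, Hölder's inequality gives

$$|(y-\nu)\cdot w|\le\|U^\top w\|_{4/3}=(|I|+1)^{3/4}\le\tfrac14\sqrt K.$$

A hit therefore requires $y\cdot w\le-\sqrt K/2$. It also requires $|y|\le|\nu|+D^{1/4}\le2\sqrt D$.

A uniform unit vector in $\mathbb R^m$ has component at least $\tau\ge0$ in a fixed direction with probability at most $e^{-m\tau^2/2}$ [1, Lemma 2.2]. The conditional probability of a hit is thus at most

$$\exp\Big(-\frac D4\cdot\frac{K}{16D(n_*+1)}\Big)=\exp\Big(-\frac{K}{64(n_*+1)}\Big)\le p.\qquad∎$$

Let $H$ be the number of indices $j$ at which the algorithm makes a hit. A simulation needs the sign $s_j$ only at the first hit for $j$, so Lemma 4 applies to $H$. Put $q_*=\lceil p^{-1/2}\rceil$. Every index counted by $H$ is of at least one of three types:

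1. It receives more than $n_*$ inner samples.
2. It receives more than $q_*$ evaluations.
3. Its first hit occurs within its first $q_*$ evaluations, after at most $n_*$ inner samples.

There are at most $N/n_*$ indices of type 1 and at most $Q/q_*$ of type 2.

For type 3, fix $j$ and consider a modified run. In it, evaluations at index $j$ always return the quadratic part, and the run halts when an $(n_*+1)$-th inner sample at $j$ is requested. It agrees with the true run until the first hit at $j$ or until it halts.

Condition on the random seed of the algorithm, all $\xi_i$ with $i\ne j$, all labels $\eta$, and the first $n_*$ inner samples at $j$. The modified run is then deterministic, and Lemma 5 applies to each of its evaluations at $j$.

Let $E_j$ be the event that the modified run makes an evaluation at $j$. A union bound shows that $j$ has type 3 with probability at most $q_*p\,\mathbb P(E_j)$. On $E_j$ the true run also makes an evaluation at $j$, so $\sum_j\mathbb P(E_j)\le\mathbb E[Q]$. Altogether,

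$$\mathbb E[H]\le\frac{\mathbb E[N]}{n_*}+\Big(\frac1{q_*}+q_*p\Big)\mathbb E[Q]\le\frac{\mathbb E[N]}{n_*}+3\sqrt p\,\mathbb E[Q].$$

Since $K\ge k/2-1$, we have $n_*\ge ck^{2/3}$ and $3n_*\sqrt p\le e^{-ck^{1/3}}$ for a small absolute constant $c$. After decreasing $c$, Lemma 4 gives

$$\mathbb E[N]+e^{-ck^{1/3}}\mathbb E[Q]\ge ck^{2/3}\varepsilon^{-2}. \tag{9}$$

### C.3 The term $k^{1/2}$

Put $a=2D^{-1/4}$, $M=\lceil e^{D/20}\rceil$ and $n_*=\lfloor\sqrt D/160\rfloor$. Draw two lists $\mathcal V_+$ and $\mathcal V_-$, each of $M$ independent uniform points of $\{-a,a\}^D$.

By Hoeffding's inequality, with probability at least $1-2M^2e^{-D/8}\to1$, any two of these points differ in at least $D/4$ coordinates. Their $\ell_4$ distance is then at least $64^{1/4}>2$.

Let $L_v$ be the likelihood ratio of $n_*$ samples from $\mathcal N(v,I)$ with respect to $\mathcal N(0,I)$. Under the latter law,

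$$\mathbb E_0[L_v^2]=e^{n_*|v|^2}\le e^{D/40}.$$

Let $L_\pm$ be the average of $L_v$ over $\mathcal V_\pm$, and let $\pi_\pm$ be the corresponding mixture law. Averaging over the lists gives

$$\mathbb E\,\mathbb E_0(L_+-L_-)^2\le2e^{D/40}/M\le2e^{-D/40}.$$

Thus the total variation distance $\tau$ between $\pi_+$ and $\pi_-$ has expectation at most $e^{-D/80}$. By Markov's inequality, we can fix lists that are separated as above and satisfy $\tau\le1/n_*$.

Let $\xi=(s,v)$ with $v$ uniform on $\mathcal V_s$, and set $g_\eta(x,\xi)=(Px,v+\eta)$ with $\eta\sim\mathcal N(0,I_D)$. Define $f$ by (8) with

$$B(t,y)=\sum_{v\in\mathcal V_+}b(t,y-v)-\sum_{v\in\mathcal V_-}b(t,y-v).$$

The supports are disjoint, and the problem belongs to $\mathcal C^{\rm ind}$. The function $f$ depends on neither $\xi$ nor $\theta$, so we reveal it to the algorithm.

Write $\pi_\pm=(1-\tau)\pi+\tau\pi'_\pm$ for probability measures $\pi$ and $\pi'_\pm$. When index $j$ is first sampled, simulate its first $n_*$ inner samples as follows. With probability $1-\tau$, draw them from $\pi$ without reading $s_j$. Otherwise, read $s_j$ and draw them from $\pi'_{s_j}$. If more than $n_*$ samples are requested, read $s_j$ if necessary and continue from the conditional law given $s_j$ and the samples already drawn.

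This simulation is exact. The number $H$ of signs it reads satisfies

$$\mathbb E[H]\le\tau\,\mathbb E[N]+\mathbb E[N]/n_*\le2\mathbb E[N]/n_*.$$

Lemma 4 gives

$$\mathbb E[N]\ge ck^{1/2}\varepsilon^{-2}. \tag{10}$$

### C.4 The term $\min(d,k)$

This part is the standard Assouad argument. Let $\xi$ be constant and $f=\frac14|\cdot|^2$. Set

$$g_\eta(x)=(Px+\vartheta+\eta,\,0),\qquad\eta\sim\mathcal N(0,I_r),\qquad\vartheta\in\{-\gamma,\gamma\}^r,\qquad\gamma=8\varepsilon/\sqrt r.$$

For $\varepsilon\le1/8$, these problems belong to $\mathcal C^{\rm ind}$, and $\nabla F(0)=P^\top\vartheta/2$. If $r=d$, then $F$ is $\frac12$-strongly convex and $x^*=-\vartheta$.

Suppose that $\mathbb E[N]\le1/(4\gamma^2)$ for every $\vartheta$. By Wald's identity, changing one sign of $\vartheta$ gives output laws with divergence at most $2\gamma^2\mathbb E[N]\le1/2$. Their total variation distance is therefore at most $1/2$.

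For uniformly random $\vartheta$, each sign is then misidentified with probability at least $1/4$. In either task, the average squared error is at least $r(\gamma/2)^2/4=4\varepsilon^2$, a contradiction. Hence, for some $\vartheta$,

$$\mathbb E[N]\ge\frac r{256\varepsilon^2}\ge\frac{\min(d,k)}{768\varepsilon^2}. \tag{11}$$

The larger of two numbers is at least half their sum. Thus (9) and (11) prove (i), while (10) and (11) prove (ii). Each construction also covers the optimization statement when $d\le k/2$. ∎
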